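\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{property}{Property}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{\underline{#1}}}

\begin{document}
\begin{titlepage}
\title{Super-Linear Lower Bounds for One-Sided Rook Codes\\
via an Induced Matching Theorem for Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master that has to multiply $n$ pairs of matrices can protect itself against failed workers by packing the two batches into polynomials $\sum_i A_if_i(z)$ and $\sum_j B_jg_j(z)$ and interpolating their product from the workers' replies. The number of evaluations needed for this interpolation is the \emph{recovery threshold}. Lagrange codes achieve $2n-1$. For \emph{Rook Codes}, in which all $f_i$ and all $g_j$ are monomials, Censor-Hillel, Machino and Soto proved a lower bound of $\omega(n)$.

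We show that monomials on one side already rule out a linear threshold. Over any field, if the $f_i$ are monomials then the threshold is at least $n2^{\Omega(\log^*n)}$, for arbitrary polynomials $g_j$ and an arbitrary linear decoder. If the exponents of the $f_i$ are $O(n)$, the bound holds even for linear decoders that do not interpolate, at any nonzero evaluation points. The same bound holds for the degree of the product when both encodings are arbitrary and the outputs are read off as coefficients.

Our tool is an extension of the Ruzsa--Szemer\'edi induced matching theorem to polymatroids, with a bound of the form that Fox proved for graphs. We also construct matroids showing that this tool cannot give a lower bound above $O(n\log^4n)$, which is far below the known Behrend-type upper bound for Rook Codes.
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\newpage
\setcounter{page}{1}

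\section{Introduction}

In batch matrix multiplication, a master holds matrices $A_0,\dots,A_{n-1}$ and $B_0,\dots,B_{n-1}$ over a field $\F$ and needs the $n$ products $A_kB_k$. It distributes the work to workers, each of which performs one matrix multiplication and may fail. With a suitable code, the master can finish as soon as a certain number of workers have replied, whichever workers these are. This number is the \emph{recovery threshold}~\cite{yma17}. We study which features of a code prevent the threshold from being linear in $n$.

\runin{Polynomial codes for batch matrix multiplication.}
Fix polynomials $f_i,g_j\in\F[z]$ for $i,j\in[n]=\{0,\dots,n-1\}$, and let
$$\tilde A(z)=\sum_{i\in[n]}A_if_i(z),\qquad \tilde B(z)=\sum_{j\in[n]}B_jg_j(z).$$
Worker $w$ returns $\tilde A(z_w)\tilde B(z_w)$ for some point $z_w$. The entries of $\tilde A\tilde B=\sum_{i,j}A_iB_jf_ig_j$ lie in a space of polynomials of dimension
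$$L_{f,g}:=\dim\spn\{f_ig_j\mid i,j\in[n]\}.$$
Interpolation in this space requires $L_{f,g}$ evaluations, and that many suffice at generic points. Following~\cite{cms}, we take this number as the recovery threshold. The master can then extract the outputs linearly exactly when the following holds.

\begin{property}[Decodability]\label{prop:dec}
There are linear functionals $\lambda_0,\dots,\lambda_{n-1}:\F[z]\to\F$ with $\lambda_k(f_ig_j)=\delta_{ijk}$, where $\delta_{ijk}$ is $1$ if $i=j=k$ and $0$ otherwise.
\end{property}

We call such a triple $(f,g,\lambda)$ a \emph{polynomial code}. In Lagrange Coded Computing (LCC)~\cite{lcc}, the $f_i=g_i$ form a Lagrange basis, the $\lambda_k$ are evaluations, and $L_{f,g}=2n-1$. In a \emph{Rook Code}~\cite{sl20,sfsl22}, all three ingredients use the monomial basis: $f_i=z^{p_i}$, $g_j=z^{q_j}$, and $\lambda_k$ extracts the coefficient of $z^{p_k+q_k}$. Here $L_{f,g}=|P+Q|$, where $P$ and $Q$ are the two sets of exponents. The appeal of Rook Codes is their simple encoding.

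\runin{What does the monomial basis cost?}
Censor-Hillel, Machino and Soto~\cite{cms} proved that the best threshold of a Rook Code is $\omega(n)$ and at most $ne^{O(\sqrt{\log n})}$. They noted that the gap from LCC is surprising, since storing a message in coefficients or in evaluations makes no difference to the rate of a Reed--Solomon code.

There is a lot of room between the two families. For example, if the $B_j$ are known in advance and are encoded only once, then only $\tilde A$ needs to be simple. We call a polynomial code a \emph{one-sided Rook Code} if the $f_i$ are monomials. Its designer is free to choose dense polynomials $g_j$, and to let unwanted products cancel instead of keeping their exponents apart. The proof in~\cite{cms} does not cover such codes, because for them decodability is not a statement about unique sums.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{\textbf{Question:} Can a polynomial code have a linear recovery threshold if just one of its ingredients is required to use the monomial basis?}}

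\subsection{Our Contribution}

All implied constants below are absolute. In particular, they do not depend on the field.

\runin{Lower Bounds.}
Our main result is that freeing one encoding and the decoder does not yield a linear threshold.

\begin{theorem}[Monomial encoding]\label{thm:enc}
Every one-sided Rook Code has $L_{f,g}\ge n2^{\Omega(\log^*n)}$.
\end{theorem}

One may instead free both encodings and keep the decoder. The product then involves a super-linear number of monomials.

\begin{theorem}[Coefficient decoding]\label{thm:coef}
Consider a polynomial code in which each $\lambda_k$ extracts a single coefficient. Let $P$ be the set of exponents that occur in some $f_i$, and let $Q$ be the set of exponents that occur in some $g_j$. Then $|P+Q|\ge n2^{\Omega(\log^*n)}$. In particular, $\max_{i,j}\deg(f_ig_j)\ge n2^{\Omega(\log^*n)}$.
\end{theorem}

Each of these two theorems contains the lower bound of~\cite{cms}. A third way to look for savings is to choose special evaluation points and to decode without interpolating the whole product. For exponents of size $O(n)$, this fails too.

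\begin{theorem}[Arbitrary evaluation points]\label{thm:points}
Let $P=\{p_0,\dots,p_{n-1}\}\subseteq\Z$. For $w\in[R]$ and $j\in[n]$, let $z_w\in\F\setminus\{0\}$ and $\beta_{wj}\in\F$. Suppose that, for all inputs, each $A_kB_k$ is a fixed linear combination of the $R$ matrices
$\bigl(\sum_iz_w^{p_i}A_i\bigr)\bigl(\sum_j\beta_{wj}B_j\bigr)$. Then
$$\max\{R,|P+P|\}\ge n2^{\Omega(\log^*n)}.$$
\end{theorem}

All three bounds follow from one combinatorial theorem. A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$, such as the rank function of a family of vectors. We write $h(A\mid B)=h(A\cup B)-h(B)$. We identify a bipartite graph with its edge set $\Gamma\subseteq X\times Y$. We denote by $\Gamma(y)\subseteq X$ the neighborhood of $y\in Y$, and by $E(A)$ the set of edges with an endpoint in $A\subseteq X$. We consider polymatroids $h$ on the ground set $\Gamma$ with the following property.

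\begin{property}[Isolation]\label{prop:iso}
Every edge $e=(x,y)\in\Gamma$ satisfies $h\bigl(e\mid E(\Gamma(y))\setminus\{e\}\bigr)\ge1$.
\end{property}

\begin{restatable}{theorem}{ThmPoly}\label{thm:poly}
Let $\Gamma\subseteq X\times Y$, and let $h$ be a polymatroid on $\Gamma$ that satisfies Property~\ref{prop:iso}. If $|X|,|Y|,h(\Gamma)\le N$, then
$$|\Gamma|=O\bigl(N^22^{-(\log^*N)/100}\bigr).$$
\end{restatable}

Suppose that $\Gamma$ is partitioned into $N$ induced matchings, and let $h(F)$ count the matchings that meet $F$. Then Property~\ref{prop:iso} holds, so Theorem~\ref{thm:poly} contains the induced matching theorem of Ruzsa and Szemer\'edi~\cite{rs78}. In our applications, $h$ is the rank function of a family of vectors, and the graph is
$$\Gamma_{X,P}:=\{(x,x+p)\mid x\in X,\ p\in P\}\subseteq X\times(X+P)$$
for finite sets $X,P\subseteq\Z$.

\runin{Upper Bound for Matroids.}
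It is asked in~\cite{cms} whether the lower bound can be raised to meet $ne^{O(\sqrt{\log n})}$. We do not settle this, but we show that isolation and submodularity alone cannot do it.

\begin{restatable}{theorem}{ThmBarrier}\label{thm:barrier}
For every sufficiently large $n$ there is a set $P\subseteq[4n]$ of size $n$ such that, for every finite $X\subseteq\Z$, some matroid of rank $O(n\log^4n)$ on $\Gamma_{X,P}$ satisfies Property~\ref{prop:iso}.
\end{restatable}

Taking $X$ to be an interval of length about $n\log^4n$, we see that the bound in Theorem~\ref{thm:poly} cannot be replaced by $o(N^2/\log^4N)$. In comparison, Behrend-type constructions~\cite{behrend} give unions of induced matchings with only $N^2e^{-\Theta(\sqrt{\log N})}$ edges. We do not claim that our matroids are representable, so Theorem~\ref{thm:barrier} does not provide a code.

\subsection{Related Work}

The closest work is~\cite{cms}, whose lower bound combines sumset inequalities with the triangle removal lemma. For Rook Codes themselves, inserting Fox's bound for that lemma~\cite{fox} into their argument already gives $n2^{\Omega(\log^*n)}$. Our contribution is to obtain this rate of growth for much larger classes of codes. Linear thresholds are achieved by LCC and by Cross Subspace Alignment codes~\cite{csa}, neither of which encodes with monomials. Matthews and Soto~\cite{ms} use functions with poles at many points of a curve, in part to avoid the lower bound of~\cite{cms}.

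Fox~\cite{fox} proved the removal lemma with a tower of logarithmic height, and Moshkovitz and Shapira~\cite{mosh} gave another proof. See~\cite{fz} for the bounds known for its variants. From Fox's proof we borrow the plan of iterating the weak regularity lemma of Frieze and Kannan~\cite{fk} a logarithmic number of times. Those proofs also partition the set of matchings, which has no counterpart in a polymatroid. We partition only $X$, and we handle $h$ by random sampling. Passing from an additive problem to a graph such as $\Gamma_{X,P}$ is standard~\cite{rs78,ksv}.

Property~\ref{prop:iso} is a decoding constraint of the kind studied in index coding. In that language, induced matchings correspond to clique covers, vectors to minrank~\cite{bbjk}, and polymatroids to the linear programming bounds of~\cite{bkl}. The induced matching theorem was applied to schemes of the first kind by Shangguan, Zhang and Ge~\cite{szg}. In general, minrank can be polynomially smaller than the clique cover number~\cite{ls}, so lower bounds for the latter do not transfer automatically.

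\subsection{Roadmap}
Section~\ref{sec:not} fixes notation. Section~\ref{sec:codes} derives Theorems~\ref{thm:enc}--\ref{thm:points} from Theorem~\ref{thm:poly}, which is proved in Section~\ref{sec:poly}. Section~\ref{sec:barrier} proves Theorem~\ref{thm:barrier}. Section~\ref{sec:disc} discusses our hypotheses and some open problems.

\section{Notation}\label{sec:not}

For $A,B\subseteq\Z$ we write $A\pm B=\{a\pm b\mid a\in A,b\in B\}$, and $rA$ for the $r$-fold sumset of $A$. Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$, and let $\log^*N$ be the least $k$ with $\tow(k)\ge N$. Unless we say otherwise, random elements of a finite set are uniform.

In the arguments of a polymatroid $h$, we write $a$ for $\{a\}$. Submodularity says that $h(A\mid B)$ does not increase when $B$ grows. Together with the chain rule $h(A\cup C\mid B)=h(C\mid B)+h(A\mid B\cup C)$, this gives
\begin{gather}
h(A\mid B)\le h(C\mid B)+h(A\mid B\cup C),\label{eq:tri}\\
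\sum_{a\in A}h\bigl(a\mid B\cup(A\setminus\{a\})\bigr)\le h(A\mid B)\le\sum_{a\in A}h(a\mid B).\label{eq:sand}
\end{gather}

\section{An $n2^{\Omega(\log^*n)}$ Lower Bound for Codes with One Monomial Side}\label{sec:codes}

In this section we assume Theorem~\ref{thm:poly}. As in~\cite{cms}, we use two standard sumset inequalities.

\begin{theorem}[Ruzsa's Triangle Inequality {\cite[Lemma 2.6]{tv}}]\label{thm:ruzsa}
Finite sets $A,B,C\subseteq\Z$ satisfy $|A||B-C|\le|A-B||A-C|$.
\end{theorem}

\begin{theorem}[The Pl\"unnecke--Ruzsa Inequality~\cite{petridis}]\label{thm:pr}
If finite nonempty sets $A,B\subseteq\Z$ satisfy $|A+B|\le\kappa|A|$, then $|rB-sB|\le\kappa^{r+s}|A|$ for all integers $r,s\ge0$.
\end{theorem}

In each of our three settings, one ingredient of the code consists of powers of a single linear map. The following lemma needs nothing more.

\begin{lemma}\label{lem:shift}
Let $\tau$ be an invertible linear map on a vector space $V$, and let $P=\{p_0,\dots,p_{n-1}\}\subseteq\Z$. Suppose that $v_j\in V$ and $\mu_k\in V^*$ satisfy $\mu_k(\tau^{p_i}v_j)=\delta_{ijk}$ for all $i,j,k\in[n]$. Then the $p_i$ are distinct, and every finite $X\subseteq\Z$ with $|X|\ge n$ satisfies
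$$\max\bigl\{|X+P|,\ \dim\spn\{\tau^{-x}v_j\mid x\in X,j\in[n]\}\bigr\}\ge n2^{\Omega(\log^*n)}.$$
\end{lemma}

\begin{proof}
If $p_i=p_k$ then $\delta_{ikk}=\delta_{kkk}$, so $i=k$. Let $N$ denote the maximum in the statement, and let $\Gamma=\Gamma_{X,P}$. Assign to the edge $e=(x,x+p_j)$ the vector $u_e=\tau^{-x}v_j$, and let $h(F)=\dim\spn\{u_e\mid e\in F\}$. Then $h(\Gamma)\le N$ and $n\le|X|\le|X+P|\le N$.

We verify Property~\ref{prop:iso}. Fix $e=(x,y)$ with $y=x+p_k$, and consider the functional $\phi(u)=\mu_k(\tau^yu)$. An edge $e'\in E(\Gamma(y))$ has the form $(x',x'+p_j)$, where $y=x'+p_i$ for some $i$. Hence
$$\phi(u_{e'})=\mu_k(\tau^{y-x'}v_j)=\mu_k(\tau^{p_i}v_j)=\delta_{ijk},$$
which is nonzero exactly when $e'=e$. Thus $u_e$ is not spanned by the vectors of the other edges in $E(\Gamma(y))$.

Theorem~\ref{thm:poly} now gives $n^2\le|\Gamma|=O(N^22^{-(\log^*n)/100})$, that is, $N=\Omega(n2^{(\log^*n)/200})$.
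\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enc}]
Write $f_i=z^{p_i}$, $P=\{p_i\mid i\in[n]\}$ and $L_{f,g}=\kappa n$. By Property~\ref{prop:dec}, the $g_j$ are linearly independent. Hence the set $Q$ of degrees of the nonzero polynomials in their span has size $n$. The span of the $f_ig_j$ contains a polynomial of every degree in $P+Q$, so $n\le|P+Q|\le\kappa n$. Theorem~\ref{thm:ruzsa} with $A=-Q$ and $B=C=P$ gives $|P-P|\le\kappa^2n$.

Apply Lemma~\ref{lem:shift} with $V=\F[z,z^{-1}]$ and $\tau$ the multiplication by $z$. Take $v_j=g_j$, let $\mu_k$ be any linear extension of $\lambda_k$, and let $X=-P$. The dimension in the lemma is exactly $L_{f,g}$, and $X+P=P-P$. Therefore $\kappa^2\ge2^{\Omega(\log^*n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
Let $\lambda_k$ extract the coefficient of $z^{c_k}$, and note that $c_k\in P+Q$. Write $|P+Q|=\kappa n$. The $f_i$ are linearly independent, and so are the $g_j$, hence $n\le|P|,|Q|\le\kappa n$. Theorem~\ref{thm:pr} with $A=Q$ and $B=P$ gives $|P-2P|\le\kappa^3|Q|\le\kappa^4n$. Theorem~\ref{thm:ruzsa} with $A=P$, $B=2P$ and $C=-Q$ then gives $|2P+Q|\le\kappa^5n$.

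Let $V=\F[z,z^{-1}]$, let $\tau$ be the multiplication by $z^{-1}$, let $v_j=g_j$, and let $\mu_k(u)$ be the constant term of $f_ku$. Then $\mu_k(\tau^{c_i}v_j)=\lambda_i(f_kg_j)=\delta_{ijk}$. Apply Lemma~\ref{lem:shift} to the exponents $c_i$, with $X=P$. The polynomials $\tau^{-x}v_j=z^xg_j$ have all their exponents in $P+Q$, so they span a space of dimension at most $\kappa n$. All sums $x+c_i$ lie in $2P+Q$. Therefore $\kappa^5\ge2^{\Omega(\log^*n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
Let $\mu_{kw}$ be the coefficients that decode $A_kB_k$. Consider an input in which $A_iB_j\ne0$ and all matrices other than $A_i$ and $B_j$ are zero. It shows that $\sum_w\mu_{kw}z_w^{p_i}\beta_{wj}=\delta_{ijk}$. Now apply Lemma~\ref{lem:shift} with $V=\F^R$, $\tau=\operatorname{diag}(z_w)$, $v_j=(\beta_{wj})_w$, $\mu_k=(\mu_{kw})_w$ and $X=P$.
\end{proof}

\section{An Induced Matching Theorem for Polymatroids}\label{sec:poly}

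\ThmPoly*

We begin with three lemmas. The first says that independent samples have diminishing returns.

\begin{lemma}\label{lem:iid}
Let $\rho$ be a polymatroid on $X$, let $B\subseteq X$, and let $A_1,A_2,\dots$ be independent and identically distributed random subsets of $X$. Let $m_i=\Ex\,\rho(A_i\mid B\cup A_1\cup\dots\cup A_{i-1})$. Then for every $r\ge1$,
$$m_{r+1}\le m_r\le\frac1r\,\Ex\,\rho(A_1\cup\dots\cup A_r\mid B).$$
\end{lemma}

\begin{proof}
Dropping $A_i$ from the conditioning in $m_{i+1}$ shows that $m_{i+1}\le m_i$. By the chain rule, $m_1+\dots+m_r=\Ex\,\rho(A_1\cup\dots\cup A_r\mid B)$.
\end{proof}

Let $W:X\times Y\to\{0,1\}$ be the indicator of $\Gamma$. Given a partition $\mathcal Q$ of a set $S\subseteq X$ and a vertex $x$ in a part $S'\in\mathcal Q$, let
$$W_{\mathcal Q}(x,y)=|\Gamma(y)\cap S'|/|S'|.$$
The second lemma is a one-sided form of the weak regularity lemma~\cite{fk}. We include the usual proof.

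\begin{lemma}\label{lem:fk}
For every $\eta>0$, every nonempty $S\subseteq X$ has a partition $\mathcal Q$ into at most $2^{1/\eta^2}$ parts such that, for all $a:S\to[0,1]$ and $b:Y\to[0,1]$,
$$\bigl|\Ex_{x\in S,y\in Y}\bigl[(W-W_{\mathcal Q})(x,y)\,a(x)b(y)\bigr]\bigr|\le\eta.$$
\end{lemma}

\begin{proof}
The function $W_{\mathcal Q}$ is the orthogonal projection of $W$, in $L^2(S\times Y)$ with the uniform measure, onto the functions that are constant on each set $S'\times\{y\}$ with $S'\in\mathcal Q$. Start with $\mathcal Q=\{S\}$. If the inequality fails for some $a,b$, then by linearity it fails with $a$ taking values in $\{0,1\}$. Split each part according to $a$, and call the result $\mathcal Q'$. The expectation is unchanged when $W$ is replaced by $W_{\mathcal Q'}$, so $\|W_{\mathcal Q'}-W_{\mathcal Q}\|_2>\eta$ by Cauchy--Schwarz. Hence $\|W_{\mathcal Q'}\|_2^2>\|W_{\mathcal Q}\|_2^2+\eta^2$. These norms are at most $1$, so there are at most $1/\eta^2$ such steps.
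\end{proof}

The third lemma says that, on average, a few neighbors of $y$ almost span every vertex in a part where $y$ has many neighbors. This includes vertices that are not adjacent to $y$.

\begin{lemma}\label{lem:span}
Let $\rho$ be a polymatroid on $X$ with $\rho(X)\le1$, let $S\subseteq X$ be nonempty, and let $\ell\ge2$ be an integer. There are a partition $\mathcal Q$ of $S$ into at most $2^{\ell^{2\ell+4}}$ parts, and sets $U(y)\subseteq\Gamma(y)$ of size at most $\ell$ for $y\in Y$, such that
$$\Ex_{x\in S,y\in Y}\bigl[W_{\mathcal Q}(x,y)\,\rho(x\mid U(y))\bigr]\le3/\ell.$$
\end{lemma}

\begin{proof}
Take $\mathcal Q$ from Lemma~\ref{lem:fk} with $\eta=\ell^{-\ell-2}$. Let $d(y)=\Ex_{x\in S}W(x,y)=\Ex_{x\in S}W_{\mathcal Q}(x,y)$ and $Y_0=\{y\mid d(y)\ge1/\ell\}$. For $y\notin Y_0$ let $U(y)=\emptyset$. These $y$ contribute at most $1/\ell$.

For $y\in Y_0$, let $U(y)$ consist of $\ell$ independent random elements of $\Gamma(y)\cap S$. The expected contribution of $Y_0$ is $\Lambda(W)$, where
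$$\Lambda(M)=\Ex_{y\in Y}\,\Ex_{x,x_1,\dots,x_\ell\in S}\Bigl[\frac{\one[y\in Y_0]}{d(y)^\ell}\,W_{\mathcal Q}(x,y)\,\rho(x\mid\{x_1,\dots,x_\ell\})\prod_{i=1}^\ell M(x_i,y)\Bigr]$$
and the fraction is read as $0$ outside $Y_0$.

Consider first $\Lambda(W_{\mathcal Q})$. For a fixed $y\in Y_0$, the inner expectation is $d(y)$ times the mean of $\rho(x\mid\{x_1,\dots,x_\ell\})$ when all $\ell+1$ points are drawn independently with density $W_{\mathcal Q}(\cdot,y)/d(y)$. Lemma~\ref{lem:iid} therefore gives $\Lambda(W_{\mathcal Q})\le1/\ell$.

Now replace the factors $W_{\mathcal Q}(x_i,y)$ by $W(x_i,y)$ one at a time. In step $i$, fix $x$ and all $x_j$ with $j\ne i$. The factor involving $\rho$ is then a function of $x_i$ with values in $[0,1]$. The remaining unchanged factors form a function of $y$ with values in $[0,\ell^\ell]$. By the choice of $\mathcal Q$, the step changes the value by at most $\ell^\ell\eta=\ell^{-2}$. Hence $\Lambda(W)\le2/\ell$, and some choice of the sets $U(y)$ is as required.
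\end{proof}

\textbf{Overview:}
Think of $h$ as a rank function. We look for small sets $K\subseteq X$ with two features. First, $E(K)$ almost spans $E(x)$, so that most edges at $x$ are spanned by $E(K)$ and the other edges at $x$. Second, $E(K)$ is almost spanned by the edges at a few neighbors of $y$. Isolation prevents this from happening for many edges $(x,y)$. We build $K$ by sampling from the parts that contain $x$ in $T$ successively finer partitions. A sample has the second feature if $y$ has many neighbors in the parts from which it is drawn. A typical edge can use at least half of the $T$ levels, but the set of usable levels depends on $y$. Each level that is used divides our bound on the unspanned portion of $E(x)$ by $8$, and this pays for a sum over all $2^T$ sets of levels.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $T=\lfloor(\log^*N-5)/4\rfloor$. We may assume that $T\ge1$ and $\Gamma\ne\emptyset$. Define $\rho(A)=h(E(A))/N$. This is a polymatroid on $X$ with $\rho(X)\le1$.

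\runin{The partitions.}
Let $\ell_0=2^{6T}$ and $\ell_{t+1}=\ell_t2^{\ell_t^{2\ell_t+4}}$, and let $\mathcal P_0=\{X\}$. For $t\in[T]$, apply Lemma~\ref{lem:span} with $\ell=\ell_t$ to every $S\in\mathcal P_t$. This yields a refinement $\mathcal P_{t+1}$ of $\mathcal P_t$ and sets $U_{t,S}(y)$. By induction,
\begin{equation}\label{eq:parts}
|\mathcal P_t|\le2^{-6T}\ell_t.
\end{equation}
Write $W_t=W_{\mathcal P_t}$, and let $S_t(x)$ be the part of $\mathcal P_t$ that contains $x$. Let $U(y)\subseteq\Gamma(y)$ be the union of all the sets $U_{t,S}(y)$. For every $t\in[T]$ and $S\in\mathcal P_t$ we have
\begin{equation}\label{eq:span}
\Ex_{a\in S,y\in Y}\bigl[W_{t+1}(a,y)\,\rho(a\mid U(y))\bigr]\le3/\ell_t.
\end{equation}
Since $\ell_0\le\tow(T+3)$ and $\ell_{t+1}\le2^{2^{2^{\ell_t}}}$, we also have
\begin{equation}\label{eq:U}
|U(y)|\le T2^{-6T}\ell_{T-1}^2\le\ell_T\le\tow(4T+3)\le\log_2N.
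\end{equation}

\runin{The samples.}
For $t\in[T]$ let $r_t=16^{T-1-t}$. A \emph{$t$-cluster} in $S\in\mathcal P_t$ is drawn by picking a random $a\in S$ and then taking $r_t$ independent random points of $S_{t+1}(a)$. Each of these points is uniform in $S$. Independently for every $t\in[T]$ and $S\in\mathcal P_t$, let the \emph{sample} $D_t(S)$ be the union of $15$ independent $t$-clusters in $S$. It consists of at most $2^{4T}$ points.

Say that $D_t(S)$ is \emph{visible} from $y$ if $W_{t+1}(a,y)\ge2^{-T}$ for all $a\in D_t(S)$. Let $C(y)$ be the union of all samples that are visible from $y$. For $\sigma\subseteq[T]$, $x\in X$ and $y\in Y$, define
$$K_\sigma(x)=\bigcup_{t\in\sigma}D_t(S_t(x)),\qquad \sigma(x,y)=\{t\in[T]\mid D_t(S_t(x))\text{ is visible from }y\}.$$
Thus $K_{\sigma(x,y)}(x)\subseteq C(y)$. In the next three claims, $x\in X$, $y\in Y$ and the samples are random and independent.

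\begin{claim}\label{cl:C}
$\Ex\,\rho(C(y)\mid U(y))\le3T2^{-T}$.
\end{claim}

\begin{proof}
By~\eqref{eq:sand} and the definition of visibility,
$$\rho(C(y)\mid U(y))\le\sum_{t\in[T]}\sum_{S\in\mathcal P_t}\sum_{a\in D_t(S)}2^TW_{t+1}(a,y)\,\rho(a\mid U(y)).$$
Each point drawn for $D_t(S)$ is uniform in $S$. By~\eqref{eq:span} and~\eqref{eq:parts}, the expectation is at most $\sum_t|\mathcal P_t|\cdot2^{4T}\cdot2^T\cdot3/\ell_t\le3T2^{-T}$.
\end{proof}

\begin{claim}\label{cl:K}
Every fixed nonempty $\sigma\subseteq[T]$ satisfies $\Ex\,\rho(x\mid K_\sigma(x))\le8^{-|\sigma|}$.
\end{claim}

\begin{proof}
Write $\sigma=\{t_1<\dots<t_s\}$. Let $G_j=D_{t_j}(S_{t_j}(x))$ and $K_j=G_1\cup\dots\cup G_j$, with $K_0=\emptyset$. Let $R_j$ consist of $r_{t_j}$ fresh independent random points of $S_{t_j+1}(x)$, and let $\psi_j=\Ex\,\rho(R_j\mid K_j)$.

Condition on $S_{t_j}(x)$ and on the samples of levels less than $t_j$. This fixes $K_{j-1}$. Moreover, $R_j$ and the $15$ clusters of $G_j$ are now $16$ independent $t_j$-clusters in $S_{t_j}(x)$. Lemma~\ref{lem:iid} gives
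\begin{equation}\label{eq:psi}
\psi_j\le\tfrac1{16}\,\Ex\,\rho(R_j\cup G_j\mid K_{j-1}).
\end{equation}
In particular, $\psi_1\le1/16$.

For $j\ge2$, condition instead on $S'=S_{t_{j-1}+1}(x)$ and on the samples of levels at most $t_{j-1}$. Again $K_{j-1}$ is fixed. The set $R_j\cup G_j$ is formed from $16r_{t_j}\le r_{t_{j-1}}$ points. As $t_j\ge t_{j-1}+1$, each such point $a$ is uniform in $S'$ and independent of $R_{j-1}$, which itself consists of independent uniform points of $S'$. Applying Lemma~\ref{lem:iid} and averaging over the conditioning, we get $\Ex\,\rho(a\mid K_{j-1}\cup R_{j-1})\le\psi_{j-1}/r_{t_{j-1}}$. By~\eqref{eq:tri} and~\eqref{eq:sand},
$$\Ex\,\rho(R_j\cup G_j\mid K_{j-1})\le\Ex\,\rho(R_{j-1}\mid K_{j-1})+16r_{t_j}\frac{\psi_{j-1}}{r_{t_{j-1}}}\le2\psi_{j-1}.$$
With~\eqref{eq:psi}, this gives $\psi_j\le\psi_{j-1}/8$, and so $\psi_s\le8^{-s}$.

Finally, given $S_{t_s+1}(x)$ and all the samples, $K_s=K_\sigma(x)$ is fixed and $x$ has the same distribution as a point of $R_s$. Hence $\Ex\,\rho(x\mid K_\sigma(x))\le\psi_s$.
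\end{proof}

\begin{claim}\label{cl:sigma}
$\Pr\bigl[(x,y)\in\Gamma\text{ and }|\sigma(x,y)|<T/2\bigr]\le T2^{-T}+(15/16)^{T/2}$.
\end{claim}

\begin{proof}
Fix $y$, and let $\mathcal H_t$ be the event that $W_{t+1}(x,y)\ge2^{-T}$. Given $S_{t+1}(x)$, the pair $(x,y)$ is an edge with probability $W_{t+1}(x,y)$. Hence the probability that $(x,y)$ is an edge and some $\mathcal H_t$ with $t\in[T]$ fails is at most $T2^{-T}$. Let
$$Z_t=\one[\mathcal H_t]\cdot\bigl(1+\tfrac1{15}\one[t\notin\sigma(x,y)]\bigr).$$
Condition on $S_t(x)$ and on the samples of levels less than $t$, which determines $Z_0,\dots,Z_{t-1}$. Let $q$ be the conditional probability of $\mathcal H_t$. The function $W_{t+1}(\cdot,y)$ is constant on each cluster of $D_t(S_t(x))$, and this constant is at least $2^{-T}$ with probability $q$. Therefore $t\in\sigma(x,y)$ with probability $q^{15}$, independently of $\mathcal H_t$. The conditional expectation of $Z_t$ is thus
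$$q\Bigl(1+\frac{1-q^{15}}{15}\Bigr)\le q(2-q)\le1.$$
It follows that $\Ex\prod_{t\in[T]}Z_t\le1$. If all the $\mathcal H_t$ hold and $|\sigma(x,y)|<T/2$, then this product exceeds $(16/15)^{T/2}$. The claim follows from Markov's inequality.
\end{proof}

\runin{Counting the edges.}
Fix the samples. For $y\in Y$, let
$$F_y=\{(x,y)\in\Gamma\mid x\notin U(y),\ |\sigma(x,y)|\ge T/2\},\qquad I_y=E(\Gamma(y))\setminus F_y.$$
Property~\ref{prop:iso} and the first inequality of~\eqref{eq:sand} give $|F_y|\le h(F_y\mid I_y)$. The set $I_y$ contains $E(U(y))$, and it contains $E(x)\setminus\{e\}$ for every $e=(x,y)\in F_y$. Recall also that $K_{\sigma(x,y)}(x)\subseteq C(y)$. By~\eqref{eq:tri} and~\eqref{eq:sand},
\begin{align*}
|F_y|&\le h\bigl(E(C(y))\mid I_y\bigr)+\sum_{e\in F_y}h\bigl(e\mid I_y\cup E(C(y))\bigr)\\
&\le N\rho(C(y)\mid U(y))+\sum_{e=(x,y)\in F_y}h\bigl(e\mid E(K_{\sigma(x,y)}(x))\cup(E(x)\setminus\{e\})\bigr).
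\end{align*}
Sum over $y$, and group the terms of the last sum according to $x$ and $\sigma=\sigma(x,y)$. By the first inequality of~\eqref{eq:sand}, each group contributes at most $h(E(x)\mid E(K_\sigma(x)))=N\rho(x\mid K_\sigma(x))$. Hence
$$\sum_{y\in Y}|F_y|\le N\sum_{y\in Y}\rho(C(y)\mid U(y))+N\sum_{x\in X}\ \sum_{\sigma\subseteq[T],\,|\sigma|\ge T/2}\rho(x\mid K_\sigma(x)).$$
By Claims~\ref{cl:C} and~\ref{cl:K}, the expectation of the right-hand side over the samples is at most $N^2(3T2^{-T}+2^T8^{-T/2})$. The edges that lie in no $F_y$ are bounded by~\eqref{eq:U} and Claim~\ref{cl:sigma}. Altogether,
$$|\Gamma|\le N^2\bigl(4T2^{-T}+2^{-T/2}+(15/16)^{T/2}\bigr)+N\log_2N.$$
Since $T=\frac14\log^*N-O(1)$ and $\frac18\log_2\frac{16}{15}>\frac1{100}$, the theorem follows.
\end{proof}

\section{An $O(n\log^4n)$ Upper Bound for Matroids}\label{sec:barrier}

\ThmBarrier*

The construction works for every graph that has no large complete bipartite subgraph. It is modeled on paving matroids: the value of a small set depends only on its size and its number of endpoints in $X$, and the value of a large set is close to the maximum.

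\begin{lemma}\label{lem:paving}
Let $\Gamma\subseteq X\times Y$ have all degrees at most $\Delta\ge1$. Let $1\le s\le t$, and suppose that every $s$ vertices of $X$ have fewer than $t$ common neighbors. Then some matroid on $\Gamma$ of rank at most $3st\Delta$ satisfies Property~\ref{prop:iso}.
\end{lemma}

\begin{proof}
For an edge $e=(x,y)$ let $H_e=E(\Gamma(y))\setminus\{e\}$. For $F\subseteq\Gamma$, let $A(F)$ be the set of its endpoints in $X$, and let $c(F)=|\{e\in\Gamma\mid F\subseteq H_e\}|$. Put $b=t\Delta$ and define
$$h(F)=\begin{cases}3b|A(F)|+|F|&\text{if }|A(F)|<s,\\ 3bs-c(F)&\text{if }|A(F)|\ge s.\end{cases}$$
In the first case $|F|\le b$. In the second case $c(F)\le b$, because every edge that is counted ends at a common neighbor of $A(F)$. In particular, $h\le3bs$.

We show that $h$ is a polymatroid. Fix $e=(x,y)$. For $F\not\ni e$, let
$$d(F)=c(F)-c(F\cup\{e\})=|\{e'\mid F\subseteq H_{e'},\ e\notin H_{e'}\}|.$$
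This does not increase when $F$ grows. If $x\in A(F)$ and $F\subseteq H_{e'}$ with $e'=(x',y')$, then $x\in\Gamma(y')$, so $e\notin H_{e'}$ forces $e'=e$. Thus adding an edge that does not change $A(F)$ decreases $c$ by at most $1$. The increment $m(F)=h(F\cup\{e\})-h(F)$ is as follows.
\begin{enumerate}
\item If $x\notin A(F)$ and $|A(F)|\le s-2$, then $m(F)=3b+1$.
\item If $x\notin A(F)$ and $|A(F)|=s-1$, then $m(F)=3b-|F|-c(F\cup\{e\})\in[b,3b]$.
\item If $x\in A(F)$ and $|A(F)|\le s-1$, then $m(F)=1$.
\item If $|A(F)|\ge s$, then $m(F)=d(F)\in[0,b]$, and $m(F)\le1$ if $x\in A(F)$.
\end{enumerate}
All increments are nonnegative, so $h$ is monotone. Now add to $F$ an edge other than $e$. The case number cannot decrease, and if it increases then the ranges above show that $m$ does not increase. Within Cases 1, 3 and 4, $m$ does not increase either. Within Case 2, the set $A(F)$ is unchanged, so $|F|$ grows by $1$ while $c(F\cup\{e\})$ drops by at most $1$. Hence $h$ is submodular.

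Next, $m(H_e)\ge1$. This is immediate in Cases 1--3, and in Case 4 the edge $e'=e$ is counted by $d(H_e)$. So $h$ satisfies Property~\ref{prop:iso}.

By a theorem of Edmonds~\cite{edmonds}, for every integer-valued polymatroid $h$ the function
$$h'(F)=\min_{F'\subseteq F}\bigl(h(F')+|F\setminus F'|\bigr)$$
is the rank function of a matroid. Clearly $h'\le h$. Let $F=H_e\cup\{e\}$, and let $F'$ attain the minimum. Deleting $e$ from both sets lowers the expression by at least $1$. Indeed, if $e\notin F'$ then the second term drops by $1$. If $e\in F'$ then the first term drops by $h(e\mid F'\setminus\{e\})\ge h(e\mid H_e)\ge1$. Hence $h'(e\mid H_e)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Put each element of $[4n]$ into $P'$ independently with probability $1/2$, and let $s=\lceil3\log_2(8n)\rceil$. Suppose that $B-A\subseteq P'$ for sets of integers with $|A|=s$ and $|B|=s^3$. After translating both sets we have $0\in A$, and then $B\subseteq[4n]$ and $A\subseteq(-4n,4n)$. We can greedily pick $B'\subseteq B$ of size $s$ such that the sets $b-A$ for $b\in B'$ are disjoint, as each choice rules out at most $s^2$ elements. Then $P'$ contains the $s^2$ elements of $B'-A$. By a union bound over $A$ and $B'$, this happens with probability at most $(8n)^{2s}2^{-s^2}=o(1)$.

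Since $|P'|\ge n$ with probability $1-o(1)$, there is a set $P\subseteq[4n]$ of size $n$ that contains no such difference set $B-A$. For every $X$, Lemma~\ref{lem:paving} then applies to $\Gamma_{X,P}$ with $t=s^3$ and $\Delta=n$. It gives a matroid of rank at most $3s^4n=O(n\log^4n)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The separation between Rook Codes and LCC found in~\cite{cms} does not depend on unique sums. It persists when one encoding and the decoder are arbitrary, so a polynomial code with $L_{f,g}=O(n)$ must give up monomials in both encodings.

\textbf{The hypotheses.} In Theorem~\ref{thm:coef}, one cannot replace $|P+Q|$ by $L_{f,g}$. To see this, take LCC with nodes $a_k$, let $c_k=(2n-1)k+2n-2$, and multiply every $g_j$ by $\sum_{k\in[n]}\sum_{d=0}^{2n-2}a_k^dz^{c_k-d}$. The coefficient of $z^{c_k}$ in the new product equals the value of the old product at $a_k$, and $L_{f,g}$ is still $2n-1$.

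In Theorem~\ref{thm:points}, some restriction on $P$ is needed. Over $\mathbb C$, take distinct primes $\pi_k$, primitive $\pi_k$-th roots of unity $\zeta_k$, and $p_i=\prod_{k\ne i}\pi_k$. Then $\tilde A(\zeta_k)-\tilde A(1)$ is a nonzero multiple of $A_k$. Hence the $2n$ products $\tilde A(\zeta_k)B_k$ and $\tilde A(1)B_k$ determine the output when no worker fails.

\textbf{Representability.} The best threshold of a one-sided Rook Code lies between $n2^{\Omega(\log^*n)}$ and $ne^{O(\sqrt{\log n})}$. By Theorem~\ref{thm:barrier}, a lower bound near the latter value has to use more than isolation and the matroid axioms. Is there a version of Theorem~\ref{thm:barrier} with representable matroids of rank $n\log^{O(1)}n$? A one-sided Rook Code with exponents $O(n)$ and threshold $n\log^{O(1)}n$ would require matroids of this kind.

\textbf{Beyond monomials.} Lemma~\ref{lem:shift} relies on the fact that products of monomials are monomials. We do not know whether Theorem~\ref{thm:enc} remains true when each $f_i$ is a binomial and the $g_j$ are arbitrary.

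\begin{thebibliography}{99}

\bibitem{bbjk} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol. Index coding with side information. \emph{IEEE Trans. Inf. Theory} 57, 2011.

\bibitem{behrend} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.

\bibitem{bkl} A. Blasiak, R. Kleinberg and E. Lubetzky. Broadcasting with side information: bounding and approximating the broadcast rate. \emph{IEEE Trans. Inf. Theory} 59, 2013.

\bibitem{cms} K. Censor-Hillel, Y. Machino and P. Soto. Near-optimal fault tolerance for efficient batch matrix multiplication via an additive combinatorics lens. arXiv:2312.16460, 2023.

\bibitem{edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.

\bibitem{fox} J. Fox. A new proof of the graph removal lemma. \emph{Ann. of Math.} 174, 2011.

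\bibitem{fz} J. Fox and Y. Zhao. Removal lemmas and approximate homomorphisms. arXiv:2104.11626, 2021.

\bibitem{fk} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.

\bibitem{csa} Z. Jia and S. A. Jafar. Cross subspace alignment codes for coded distributed batch computation. \emph{IEEE Trans. Inf. Theory} 67, 2021.

\bibitem{ksv} D. Kr\'al', O. Serra and L. Vena. A combinatorial proof of the removal lemma for groups. \emph{J. Combin. Theory Ser. A} 116, 2009.

\bibitem{ls} E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. \emph{IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{ms} G. L. Matthews and P. Soto. Algebraic geometric rook codes for coded distributed computing. arXiv:2405.09746, 2024.

\bibitem{mosh} G. Moshkovitz and A. Shapira. A sparse regular approximation lemma. \emph{Trans. Amer. Math. Soc.} 371, 2019.

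\bibitem{petridis} G. Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica} 32, 2012.

\bibitem{rs78} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, Colloq. Math. Soc. J\'anos Bolyai 18, 1978.

\bibitem{szg} C. Shangguan, Y. Zhang and G. Ge. Centralized coded caching schemes: a hypergraph theoretical approach. arXiv:1608.03989, 2016.

\bibitem{sfsl22} P. Soto, X. Fan, A. Saldivia and J. Li. Rook coding for batch matrix multiplication. \emph{IEEE Trans. Commun.}, 2022.

\bibitem{sl20} P. Soto and J. Li. Straggler-free coding for concurrent matrix multiplications. In \emph{ISIT}, 2020.

\bibitem{tv} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi and A. S. Avestimehr. Lagrange coded computing: optimal design for resiliency, security, and privacy. In \emph{AISTATS}, 2019.

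\bibitem{yma17} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr. Polynomial codes: an optimal design for high-dimensional coded matrix multiplication. In \emph{NIPS}, 2017.

\end{thebibliography}

\end{document}
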